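# An asymptotically necessary and sufficient condition for unique solvability of random absolute value equations and for convergence of the Picard iteration

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A$ be a positive multiple of an $n\times n$ matrix whose entries are independent copies of a fixed random variable with mean zero and variance one. Let $B\ne0$ be a deterministic matrix whose spectral norm is at most a fixed multiple of the mean length $\beta$ of its columns. We prove that, with probability tending to one as $n\to\infty$, the equation $Ax+B|x|=b$ has exactly one solution for each $b$ if and only if $\sigma_{\min}(A)>2\beta/\pi$. In the same sense, this inequality is necessary and sufficient for convergence of the Picard iteration for all right-hand sides and starting points. The proof rests on a Gaussian approximation of the whole matrix $A^{-1}$ which needs no moments beyond the second.

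## 1 Introduction

The absolute value equation

$$Ax+B|x|=b \tag{1}$$

with $A,B\in\mathbb R^{n\times n}$ will be called *uniquely solvable* if it has exactly one solution for *each* $b\in\mathbb R^n$. Rohn, Hooshyarbakhsh and Farhadsefat [14] proved unique solvability under the condition $\varrho(|A^{-1}B|)<1$, where $\varrho$ is the spectral radius, by means of the Picard iteration

$$x^{i+1}=-A^{-1}B|x^i|+A^{-1}b\qquad(i=0,1,\ldots). \tag{2}$$

For $B=-I$ they compared this condition with the condition $\sigma_{\min}(A)>1$ of Mangasarian and Meyer [10] on 10,000 matrices with independent uniform entries. About three quarters of the matrices satisfied neither. They closed by asking for a necessary and sufficient condition, while warning that it would be hard to verify.

An exact criterion is known: $A+BD$ must be nonsingular for every diagonal $D$ with $|D|\le I$ (Wu and Shen [20]; it goes back to the work of Rohn [13] and Rump [15]). Checking it is co-NP-hard (Coxson [5], see [7, Cor. 3]). Many sufficient conditions are collected in the surveys by Hladík et al. [7] and Kumar et al. [9]. These results do not tell how far the sufficient conditions are from the truth on matrices like those of the experiment, or whether (2) works when they fail. We answer both questions for $n\to\infty$ under the following assumptions.

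**(A)** $A=\tau\Xi$, where $\tau=\tau_n>0$ is arbitrary and the entries of $\Xi$ are independent copies of a fixed real random variable $\xi$ with mean $0$ and variance $1$.

**(B)** $B=B_n\neq0$ is deterministic and $\sigma_{\max}(B)\le K\beta$, where $K$ is fixed and $\beta$ is the arithmetic mean of the Euclidean lengths of the columns of $B$.

Our main result (Theorem 4) says that, with probability tending to one, the inequality

$$\sigma_{\min}(A)>\frac{2}{\pi}\,\beta \tag{3}$$

is necessary and sufficient both for unique solvability and for convergence of (2) for all $b$ and $x^0$. For the equation $Ax-|x|=b$, the constant $1$ of Mangasarian and Meyer is thus replaced by the exact constant $2/\pi$. When $\tau$ is of order $\beta\sqrt n$, the probability of (3) stays away from $0$ and $1$, so (3) distinguishes between individual matrices drawn from the same distribution. Theorem 5 gives a test which never errs and which reaches a decision with probability tending to one. In Sect. 5 we find the asymptotic value of $\varrho(|A^{-1}B|)$. For $B=-I$ it follows that the preference for this condition expressed in [14] is justified when $\sqrt n/\tau$ has a small positive limit, and is reversed when the limit is large.

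The constant has a simple origin. Let $u,v$ be the left and right unit singular vectors belonging to $\sigma_{\min}(A)$. They behave like independent Gaussian vectors, so $\max_D u^TDv=|u|^T|v|$ is close to $2/\pi$. The same Gaussian integral occurs in the matrix cube theorem of Ben-Tal and Nemirovski [3]. The difficulty is that the next singular values have the same order as the smallest one and that $\xi$ need not be Gaussian.

Theorem 2 overcomes this by describing the whole inverse. Edelman [6] found the limit law of $\sqrt n\,\sigma_{\min}(\Xi)$ for Gaussian $\xi$. Tao and Vu [17] proved universality of the laws of the smallest singular values when $\xi$ has a sufficiently high finite moment. Nguyen and Vu [11] proved Gaussian behaviour of the normal vector of a random hyperplane for subgaussian $\xi$. Under finite variance alone, the order of $\sigma_{\min}(\Xi)$ was determined by Rebrova and Tikhomirov [12] and Tatarko [19]. We take from [17] the idea of sampling rows of the inverse and applying the central limit theorem after a projection. We carry it out under finite variance, for singular values and singular vectors together.

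Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. The letter $D$ denotes a real diagonal matrix with $|D|\le I$. We write $o_P(1)$ for a quantity tending to zero in probability and $O_P(1)$ for one bounded in probability. Standard matrix and concentration inequalities used by name can be found in [8] and [4].

## 2 General conditions

In this section $A$ is any nonsingular matrix and $B$ is arbitrary. Take a singular value decomposition

$$A^{-1}=VSU^T,\qquad S=\operatorname{diag}(s_1,\ldots,s_n),\quad s_1\ge\cdots\ge s_n,$$

and introduce the norm

$$\|x\|_A=\|(A^TA)^{1/4}x\|=\|S^{-1/2}V^Tx\|.$$

In the coordinates $S^{-1/2}V^Tx$, the matrix $A^{-1}BD$ becomes

$$L(D)=S^{1/2}U^TBDVS^{1/2}.$$

Put $\kappa=\max_D\|L(D)\|$. The following statement is of a familiar kind, cf. [14, 15], and we prove it for completeness.

**Theorem 1** *Let $A$ be nonsingular.*

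(i) *If $\kappa<1$, then for each $b$ the map in* (2) *is a contraction with factor $\kappa$ in the norm $\|\cdot\|_A$. Hence* (1) *is uniquely solvable and* (2) *converges to the solution from every $x^0$.*

(ii) *If some $A^{-1}BD$ has a real eigenvalue $\theta\ge1$, then* (1) *has at least two solutions for some $b$, and for some $b$ and $x^0$ the iteration* (2) *alternates between two different points.*

*Proof* (a) For any $x,x'$ we have $|x|-|x'|=D(x-x')$ with a suitable $D$. This gives (i).

(b) Put $C=A^{-1}B$, let $CDw=\theta w$ with real $w\ne0$, and let $z=Dw$. Then $Cz\neq0$ and $|z|\le|Cz|$. The function $a\mapsto|a+c|-|a|$ takes every value in $[-|c|,|c|]$. So for either choice of sign there are $x\ne x'$ with

$$x-x'=Cz,\qquad |x|-|x'|=\pm z.$$

The minus sign gives $x+C|x|=x'+C|x'|$, that is, two solutions of one equation (1). With the plus sign and $A^{-1}b=x'+C|x|$, the map in (2) interchanges $x$ and $x'$. $\square$

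We shall also need a truncation estimate. Let $L_r(D)$ be the leading $r\times r$ block of $L(D)$, padded with zeros. Deleting first the last $n-r$ rows and then the last $n-r$ columns, we get

$$\|L(D)-L_r(D)\|\le2\|B\|\sqrt{s_1s_{r+1}}. \tag{4}$$

## 3 Inverse of a random matrix

Let $\Xi$ be as in (A). If it is nonsingular, we write its singular value decomposition in the form

$$\Xi^{-1}=\sqrt n\,VSU^T \tag{5}$$

and regard $s=(s_1,\ldots,s_n,0,\ldots)$ as an element of $\ell^2$. If it is singular, we put $S=I$ and take arbitrary orthogonal $U,V$. A vector or matrix is called *Gaussian* if its entries are independent standard normal variables.

**Theorem 2** *Under* (A), *the matrix $\Xi$ is nonsingular with probability tending to one, and the following holds.*

(i) *The sequence $s$ converges in distribution in $\ell^2$ to a random sequence $\lambda$ whose law does not depend on $\xi$, and*

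$$\mathsf P(\lambda_1<1/x)=e^{-x-x^2/2}\qquad(x>0). \tag{6}$$

(ii) *The matrix $\Xi$, a decomposition* (5) *and two Gaussian $n\times n$ matrices $G,H$ can be constructed on one probability space so that $s,G,H$ are independent and*

$$\|(V-G/\sqrt n)S\|_F+\|(U-H/\sqrt n)S\|_F=o_P(1). \tag{7}$$

Since $\|G\|/\sqrt n=O_P(1)$, it follows from (7) that

$$\|VSU^T-GSH^T/n\|_F=o_P(1). \tag{8}$$

Gaussian series of the form $GSH^T$ are known from Aldous's description of rotation invariant arrays [1]. Here no such invariance is assumed.

*Proof* Steps (a)–(e) show that $\Xi^{-1}$ is close to a matrix of bounded rank with bounded rows. Steps (f)–(h) identify it from a sample of its rows. Constants may depend on $\xi$ and on the fixed integer $m$.

(a) *Let $a$ be a vector of independent copies of $\xi$, and let $Q$ be a symmetric matrix with eigenvalues in $[0,1]$ and trace $q$. Then, with some $c>0$,*

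$$\mathsf P(a^TQa\le q/64)=O(e^{-cq}). \tag{9}$$

We use the truncation argument of [18]. Choose $T$ so that $\mathsf P(|\xi|\le T)\ge1/2$ and the conditional variance of $\xi$ given $|\xi|\le T$ is at least $1/2$. Let $J=\{j:|a_j|\le T\}$. By Chernoff's inequality, $\sum_{j\in J}Q_{jj}\ge q/4$ with probability at least $1-e^{-q/16}$.

Condition on such a set $J$ and on the $a_j$ with $j\notin J$. Then $f=\|Q^{1/2}a\|$ is a convex $1$-Lipschitz function of independent variables in $[-T,T]$, and $\mathsf Ef^2\ge q/8$. For such a function, with median $f_0$, Talagrand's inequality [16] states that

$$\mathsf P(|f-f_0|\ge x)\le4e^{-x^2/(16T^2)}.$$

Hence $\mathsf E(f-f_0)^2\le64T^2$, and $f_0\ge\sqrt{q/8}-8T\ge\sqrt q/4$ for large $q$. Taking $x=\sqrt q/8$ proves (9).

(b) *Let $W$ be an $n\times(n-m)$ matrix of independent copies of $\xi$, and let $\Pi$ be the orthogonal projection onto $\ker W^T$. Then*

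$$\mathsf P\Big(\max_i\Pi_{ii}>128\,n^{-1/4}\Big)=O(e^{-c\sqrt n}). \tag{10}$$

Put $z=\sqrt n$ and $Q(W)=z(W^TW+zI)^{-1}$. Let $w_i^T$ be the $i$th row of $W$, and let $W_i$ be $W$ without this row. The spectral theorem and the Schur complement formula give

$$\Pi_{ii}\le\big[z(WW^T+zI)^{-1}\big]_{ii}=\frac{z}{z+w_i^TQ(W_i)w_i}. \tag{11}$$

The matrix $Q(W_i)-Q(W)$ is positive semidefinite, with rank and norm at most $1$. Thus deleting a row increases $\operatorname{tr}Q$ by a number in $[0,1]$.

Let $\bar q=\mathsf E\operatorname{tr}Q(W_i)=\mathsf E\,w_i^TQ(W_i)w_i$. The middle terms in (11) sum to $\operatorname{tr}Q(W)+m$, so Jensen's inequality yields

$$\bar q+m\ge\frac{nz}{z+\bar q}.$$

Once $z\geq m$, this implies $\bar q\ge n^{3/4}-n^{1/2}$. By the bounded differences inequality applied to the rows, $\operatorname{tr}Q(W_i)\ge n^{3/4}/2$ with probability $1-O(e^{-c\sqrt n})$. Now apply (9) conditionally on $W_i$, substitute in (11), and take the union over $i$.

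(c) *Let $N$ be an $n\times m$ matrix with orthonormal columns whose rows $N_j^T$ satisfy $\|N_j\|^2\le128\,n^{-1/4}$, and let $a$ be as in* (a). *Then, uniformly in $N$, the vector $N^Ta$ converges in distribution to a Gaussian vector $g\in\mathbb R^m$, and*

$$\mathsf P(\|N^Ta\|\le x)=O(x^m)\qquad(x\ge n^{-1/16}). \tag{12}$$

The characteristic function of $\xi$ satisfies $\varphi(y)=1-y^2/2+o(y^2)$. Therefore $\prod_j\varphi(N_j^Ty)\to e^{-\|y\|^2/2}$ for each $y\in\mathbb R^m$, uniformly in $N$. This is the first assertion.

Choose $y_0>0$ such that $|\varphi(y)|\le e^{-y^2/4}$ for $|y|\le y_0$. We have

$$\mathsf P(\|N^Ta\|\le x)\le e^{1/2}\,\mathsf Ee^{-\|N^Ta\|^2/(2x^2)}=e^{1/2}\,\mathsf E\prod_j\varphi(N_j^Tg/x).$$

If $\|g\|\le y_0n^{1/16}/12$, the product has modulus at most $e^{-\|g\|^2/(4x^2)}$, and the mean of this bound is at most $(\sqrt2\,x)^m$. The opposite event has probability $O(n^{-m/16})=O(x^m)$. This proves (12).

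(d) Fix $m\ge16$ and write $\Xi=(X\;\;W)$, where $X$ has $m$ columns. For each column $i$ of $W$, choose an $(m+1)$-dimensional subspace orthogonal to the other columns of $W$, by a fixed measurable rule depending only on those columns. Let $\delta_i$ be the length of the projection of column $i$ onto this subspace.

By (b) and (c), used with $m+1$, the variable $\delta_i^2$ converges in distribution to $\chi^2_{m+1}$, and $\mathsf P(\delta_i\le x)=O(x^{m+1})$ for $x\ge n^{-1/16}$. So the event $\mathcal E$ that all $\delta_i$ exceed $n^{-1/16}$ has probability tending to one. Moreover, the variables

$$\zeta_i=\delta_i^{-2}\,\mathbf 1\{\delta_i>n^{-1/16}\}$$

satisfy $\mathsf P(\zeta_i\ge y)=O(y^{-(m+1)/2})$ for all $y>0$. They are therefore uniformly integrable, and $\mathsf E\zeta_i\to1/(m-1)$.

On $\mathcal E$ the matrix $W$ has full column rank. The length of the $i$th row of $W^+=(W^TW)^{-1}W^T$ is the reciprocal of the distance from column $i$ of $W$ to the span of the other columns. Its square is thus at most $\zeta_i$, and

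$$\mathsf E\big(\mathbf 1_{\mathcal E}\|W^+\|_F^2\big)\le n\Big(\frac1{m-1}+o(1)\Big). \tag{13}$$

On $\mathcal E$, let the columns of $N$ form an orthonormal basis of $\ker W^T$, and put $M=N^TX$. Since $X$ is independent of $W$, steps (b) and (c) show that $M$ converges in distribution to a Gaussian $m\times m$ matrix. In particular, $M$ is nonsingular with probability tending to one, and $\|M^{-1}\|=O_P(1)$. Multiplying by $\Xi$ and using $WW^++NN^T=I$, we verify that

$$\Xi^{-1}=YM^{-1}N^T+\begin{pmatrix}0\\W^+\end{pmatrix},\qquad Y=\begin{pmatrix}I\\-W^+X\end{pmatrix}. \tag{14}$$

This proves the assertion about nonsingularity. It also shows that the first $m$ rows of $\Xi^{-1}$ are an isometric image of the rows of $M^{-1}$.

(e) *For each $\varepsilon>0$ there are $m$ and $T$ such that, for all large $n$, with probability at least $1-\varepsilon$, the matrix $\Xi^{-1}$ is within Frobenius distance $\varepsilon\sqrt n$ of a matrix of rank at most $m$ whose rows have length at most $T$.*

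By (13) we can fix $m$ so that $\|W^+\|_F\le\varepsilon\sqrt n/2$ with probability at least $1-\varepsilon/4$ for large $n$. Next fix $T_1$ so that $\|M^{-1}\|\le T_1$ with probability at least $1-\varepsilon/4$.

The variables $(w^Ta)^2$, with $a$ as in (a), are uniformly integrable over all unit vectors $w$ of all dimensions. Indeed, $\xi$ is the sum of a bounded centered variable and a centered variable of arbitrarily small variance. The first part contributes to $w^Ta$ a sum with bounded fourth moment, and the second a sum of small variance.

Apply this conditionally on $W$ to the entries of $W^+X$, and use the uniform integrability of the $\zeta_i$. It follows that the variables $\mathbf 1_{\mathcal E}\|Y_i\|^2$, where $Y_i^T$ are the rows of $Y$, are uniformly integrable. By Markov's inequality there is $T_2$ such that

$$\sum_i\|Y_i\|^2\,\mathbf 1\{\|Y_i\|>T_2\}\le\frac{\varepsilon^2n}{4T_1^2}$$

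with probability at least $1-\varepsilon/4$ for large $n$. In the first term of (14), replace by zero the rows of $Y$ longer than $T_2$. This gives the required matrix, with $T=T_1T_2$.

(f) Let $\mathcal W$ be the quadratic Wasserstein distance: $\mathcal W(\nu,\nu')^2$ is the infimum of $\mathsf E\|x-x'\|^2$ over pairs of random vectors with laws $\nu,\nu'$. Put $\Sigma_\nu=\int xx^Td\nu$. Let $s(\nu)\in\ell^2$ list the square roots of the eigenvalues of $\Sigma_\nu$ in decreasing order, and let

$$\Delta(\nu)=\mathcal W\big(\nu,\mathcal N(0,\Sigma_\nu)\big).$$

Both quantities are invariant under linear isometric embeddings, and

$$\|s(\nu)-s(\nu')\|\le\mathcal W(\nu,\nu'),\qquad|\Delta(\nu)-\Delta(\nu')|\le2\mathcal W(\nu,\nu'). \tag{15}$$

The first inequality is Mirsky's inequality for the operators $y\mapsto x^Ty$ and $y\mapsto x'^Ty$ with values in $L^2$. For the second, a centered normal pair with the same second moments as $(x,x')$ couples $\mathcal N(0,\Sigma_\nu)$ and $\mathcal N(0,\Sigma_{\nu'})$ at the same cost.

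Let $\nu^{(k)}$ be the empirical measure of $k$ independent samples from $\nu$. Suppose that $\mathcal W(\nu,\nu')\le\varepsilon$, where $\nu'$ is carried by a ball of radius $T$ in a subspace of dimension $m$. Then

$$\mathsf E\,\mathcal W(\nu,\nu^{(k)})\le2\varepsilon+\omega_{m,T}(k),\qquad\lim_{k\to\infty}\omega_{m,T}(k)=0. \tag{16}$$

To see this, sample from an optimal coupling, which reduces the question to $\nu'$ at a cost of $2\varepsilon$. Cut the ball into $l$ cells of diameter at most $\eta$, and match as much mass as possible within the cells. This gives $\mathsf E\,\mathcal W(\nu',\nu'^{(k)})^2\le\eta^2+2T^2\sqrt{l/k}$, and (16) follows.

(g) Let $\nu_n$ be the empirical measure of the rows of $\Xi^{-1}$, so that $s(\nu_n)=s$. Denote by $\mathcal L_n^\xi$ the law of $(s(\nu_n),\Delta(\nu_n))$, and by $\mathcal L_n$ this law for Gaussian $\xi$. By (e) and (16), for every $\varepsilon>0$,

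$$\lim_{k\to\infty}\limsup_{n\to\infty}\mathsf P\big(\mathcal W(\nu_n,\nu_n^{(k)})>\varepsilon\big)=0.$$

For fixed $k\ge16$, the sampled row indices are distinct with probability tending to one. The rows of $\Xi^{-1}$ are exchangeable. Hence (d), with $m=k$, shows that the law of $(s(\nu_n^{(k)}),\Delta(\nu_n^{(k)}))$ tends to $\mathcal L_k$. In view of (15), the Prokhorov distance $d$ satisfies

$$\lim_{k\to\infty}\limsup_{n\to\infty}d(\mathcal L_n^\xi,\mathcal L_k)=0. \tag{17}$$

For Gaussian $\xi$, (17) implies that $(\mathcal L_k)$ is a Cauchy sequence. It converges because $\ell^2\times\mathbb R$ is complete and separable. By (17) again, $\mathcal L_n^\xi$ has the same limit for every $\xi$. Edelman [6] proved that $\mathsf P(\sqrt n\,\sigma_{\min}(\Xi)>x)\to e^{-x-x^2/2}$ in the Gaussian case. Since $\sqrt n\,\sigma_{\min}(\Xi)=1/s_1$, we obtain (i).

(h) Let $G$ be Gaussian and independent of $s$, and let $\gamma_n$ be the empirical measure of the rows of $GS$. These rows are $n$ independent samples from $\mathcal N(0,S^2)$. The hypothesis of (16) holds for this measure uniformly over $s$ in a compact subset of $\ell^2$. As the laws of $s$ are tight by (i),

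$$\mathcal W\big(\gamma_n,\mathcal N(0,S^2)\big)=o_P(1). \tag{18}$$

Note also that $\nu_n$ is an isometric image of the empirical measure of the rows of $\sqrt n\,VS$, whose second moment matrix is $S^2$.

Suppose first that $\xi$ is Gaussian. By rotation invariance we may take $V$ to be the Gram–Schmidt orthonormalization of $G$. The $k$th column of $V-G/\sqrt n$ then has mean squared length $2-2\,\mathsf E\chi_{n-k+1}/\sqrt n$. This is at most $2$, and it tends to zero for fixed $k$. Tightness gives $\|(V-G/\sqrt n)S\|_F=o_P(1)$, so $\Delta(\nu_n)=o_P(1)$ by (18). By (g), the last relation holds for every $\xi$.

For general $\xi$, start from a copy $\Xi_0$ of $\Xi$ with factors $V_0,S,U_0$, and from Gaussian $G,H$ independent of $\Xi_0$ and of each other. Choose permutation matrices $P_1,P_2$ minimizing

$$\|(P_1V_0-G/\sqrt n)S\|_F\quad\text{and}\quad\|(P_2U_0-H/\sqrt n)S\|_F,$$

with ties broken independently and uniformly at random. By Birkhoff's theorem, the first minimum is the Wasserstein distance between the empirical measures of the rows of $\sqrt n\,V_0S$ and of $GS$. It is $o_P(1)$ by (18) and $\Delta(\nu_n)=o_P(1)$. The same argument for $\Xi_0^T$ handles the second minimum.

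The laws of $G$ and $H$ are invariant under row permutations. Thus, given $\Xi_0$, the matrices $P_1,P_2$ are independent and uniformly distributed. Consequently $\Xi=P_2\Xi_0P_1^T$ has the required law, and $V=P_1V_0$, $U=P_2U_0$ satisfy (7). $\square$

## 4 Necessary and sufficient condition for random matrices

We now show that the two cases of Theorem 1 asymptotically leave no gap. Put

$$\mu=\frac{2\beta}{\pi\,\sigma_{\min}(A)}.$$

Let $u,v$ be any unit vectors with $Av=\sigma_{\min}(A)u$, and let

$$\hat D=\operatorname{diag}\big(\operatorname{sgn}((B^Tu)_jv_j)\big),\qquad\operatorname{sgn}0=1.$$

**Theorem 3** *Assume* (A) *and* (B), *and let $0<\varepsilon<1/2$. With probability tending to one, $|\kappa-\mu|\le\varepsilon\mu$, and for every choice of $u,v$ the matrix $A^{-1}B\hat D$ has a real eigenvalue within $\varepsilon\mu$ of $\mu$.*

*Proof* The statement is invariant under scaling of $A$ and $B$, so let $\tau=\sqrt n$ and $\beta=1$. Then the decompositions of Sects. 2 and 3 agree, $\|B\|\le K$ and $\mu=2s_1/\pi$. We use the construction of Theorem 2(ii). By Theorem 2(i), both $\|s\|$ and $1/s_1$ are $O_P(1)$.

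(a) Fix $r$. Let $G_r,H_r$ consist of the first $r$ columns of $G,H$, and let $S_r$ be the leading $r\times r$ block of $S$. Put$$P(D)=\frac1nH_r^TBDG_r.$$

If $e_k$ is the $k$th column of $V-G/\sqrt n$, then $s_k\|e_k\|=o_P(1)$ by (7), while $\|e_k\|=O_P(1)$. Hence $s_k^{1/2}\|e_k\|=o_P(1)$. The same holds for $U$ and $H$. Therefore

$$\max_D\big\|L_r(D)-S_r^{1/2}P(D)S_r^{1/2}\big\|=o_P(1). \tag{19}$$

(b) The matrices $P(D)$ form a compact convex set $\mathcal Z_n\subset\mathbb R^{r\times r}$. We prove a law of large numbers for it, as in [2], through its support function

$$\psi_n(Z)=\max_D\operatorname{tr}(Z^TP(D))=\frac1n\sum_j|B_j^TH_rZg_j|.$$

Here $B_j$ is the $j$th column of $B$ and $g_j^T$ is the $j$th row of $G_r$. Since $\beta=1$, the mean of $\psi_n(Z)$ is

$$\psi(Z)=\mathsf E|h^TZg|,$$

where $g,h\in\mathbb R^r$ are independent Gaussian vectors. The gradients of $\psi_n(Z)$ with respect to $G_r$ and $H_r$ have norms at most $K\|H_rZ\|_F/n$ and $K\|G_rZ^T\|_F/n$. By the Gaussian Poincaré inequality, the variance of $\psi_n(Z)$ is at most $2K^2\|Z\|_F^2/n$.

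As $\psi_n$ and $\psi$ are seminorms, a finite net upgrades this to uniform convergence in probability on the unit sphere. Thus the Hausdorff distance from $\mathcal Z_n$ to the compact convex set $\mathcal Z$ with support function $\psi$ is $o_P(1)$.

For unit vectors $y,z$ we have $\psi(yz^T)=2/\pi$. So all matrices in $\mathcal Z$ have spectral norm at most $2/\pi$. Moreover, $\psi$ is differentiable at $yy^T$, with gradient

$$\mathsf E\big(\operatorname{sgn}(h^Ty)\operatorname{sgn}(g^Ty)\,hg^T\big)=\frac2\pi yy^T.$$

Hence $(2/\pi)yy^T$ is the only $P\in\mathcal Z$ with $y^TPy=2/\pi$. By compactness, if $P$ is close to $\mathcal Z$ and $y^TPy$ is close to $2/\pi$, then $P$ is close to $(2/\pi)yy^T$, uniformly in the unit vector $y$.

(c) From (4), (19) and (b),

$$\kappa\le\mu+2K\sqrt{s_1s_{r+1}}+o_P(1).$$

Since $s_{r+1}\le\|s\|/\sqrt r$ and $r$ is arbitrary, $\kappa\le\mu+o_P(1)$.

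(d) We can write $u=Uy$ and $v=Vy$, where $y$ is a unit vector supported on the indices $k$ with $s_k=s_1$. Consider the event $s_{r+1}<s_1$, whose limiting lower probability is as close to one as we wish for large $r$. On this event $y$ is supported on the first $r$ indices.

The matrix $\hat D$ maximizes $y^TL_r(D)y=s_1u^TBDv$. By (19),

$$y^TP(\hat D)y\ge\max_Dy^TP(D)y-o_P(1)=2/\pi-o_P(1).$$

Step (b) now gives $P(\hat D)=(2/\pi)yy^T+o_P(1)$, uniformly in $y$. Using (19) and (4), and then letting $r$ grow as in (c), we obtain

$$L(\hat D)=\mu yy^T+E,\qquad\|E\|=o_P(1).$$

In particular, $\kappa\ge\mu-o_P(1)$. Since $1/\mu=O_P(1)$, the first assertion follows.

Finally, suppose that $\|E\|\le\varepsilon\mu$. By the Bauer–Fike theorem, for $0\le\theta\le1$ the eigenvalues of $\mu yy^T+\theta E$ lie in the two disjoint discs of radius $\varepsilon\mu$ about $0$ and $\mu$. By continuity, the second disc contains exactly one eigenvalue of $L(\hat D)$, counted with multiplicity. It is real because $L(\hat D)$ is real, and $L(\hat D)$ is similar to $A^{-1}B\hat D$. $\square$

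Our main result is now within reach.

**Theorem 4** *Assume* (A) *and* (B). *With probability tending to one as $n\to\infty$, the matrix $A$ is nonsingular and the following statements are either all true or all false:*

(i) *equation* (1) *has exactly one solution for each $b$;*

(ii) *iteration* (2) *converges for each $b$ and each $x^0$;*

(iii) *for each $b$, the map in* (2) *is a contraction in the norm $\|(A^TA)^{1/4}x\|$;*

(iv) $\sigma_{\min}(A)>2\beta/\pi$.

*With $t=\beta\sqrt n/\tau$, each of them has probability*

$$\exp\Big(-\frac{2t}{\pi}-\frac{2t^2}{\pi^2}\Big)+o(1). \tag{20}$$

*Proof* Statement (iv) says that $\mu<1$. Let the conclusions of Theorem 3 hold for some $\varepsilon$. If $(1+\varepsilon)\mu<1$, all four statements are true by Theorem 1(i). If $(1-\varepsilon)\mu>1$, all four are false by Theorem 1(ii).

It remains to exclude the intermediate values of $\mu$. With $s_1$ as in (5), we have $\mu=2ts_1/\pi$. By (6), the distribution function of $\log s_1$ converges to a continuous one, and hence converges uniformly. The limit is uniformly continuous. Therefore

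$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\mathsf P\Big(\frac1{1+\varepsilon}\le\mu\le\frac1{1-\varepsilon}\Big)=0, \tag{21}$$

whatever the sequence $t=t_n$ may be. This proves the equivalence, and (6) gives (20). $\square$

The theorem holds for every sequence $B_n$ satisfying (B), so its error probability tends to zero uniformly in $B$ for fixed $K$. By conditioning, it also applies to a random $B$ independent of $A$ that satisfies (B) with probability tending to one.

For a particular matrix, inequality (3) may give the wrong answer. The answer can, however, almost always be certified. Let $r=\lceil\sqrt{\log n}\,\rceil+2$ and assume $n>r$. Take a $(1/r)$-net $\mathcal N_r$ of the unit sphere in $\mathbb R^r$ with $r^{O(r)}=n^{o(1)}$ points, for instance by normalizing the points of a grid. In the notation of Sect. 2, let $U_r,V_r$ consist of the first $r$ columns of $U,V$, and define

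$$f(y,z)=|B^TU_rS_r^{1/2}y|^T\,|V_rS_r^{1/2}z|,$$

$$\bar\kappa=\frac r{r-2}\max_{y,z\in\mathcal N_r}f(y,z)+2\|B\|\sqrt{s_1s_{r+1}}.$$

**Theorem 5** *Let $A$ be nonsingular and $B$ arbitrary. Answer "uniquely solvable" if $\bar\kappa<1$, and "not uniquely solvable" if $A^{-1}B\hat D$ has a real eigenvalue $\theta\ge1$. Any answer given by this test is correct. Given singular value decompositions of $A$ and $B$, the test takes polynomially many operations in exact real arithmetic with square roots. Under* (A) *and* (B), *it gives an answer with probability tending to one.*

*Proof* The maximum of $f$ over unit vectors equals $\kappa_r=\max_D\|L_r(D)\|\le\kappa$. Since $f$ is a seminorm in each argument,

$$\kappa_r\le\max_{y,z\in\mathcal N_r}f(y,z)+\frac2r\kappa_r.$$

Together with (4), this gives

$$\kappa\le\bar\kappa\le\frac r{r-2}\kappa+2\|B\|\sqrt{s_1s_{r+1}}.$$

So the answers are correct by Theorem 1. The net has $n^{o(1)}$ points, and real eigenvalues can be located by applying Sturm's theorem to the characteristic polynomial.

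Under (A) and (B), we have $s_{r+1}/s_1=o_P(1)$ because $r\to\infty$. Hence $\bar\kappa/\mu\to1$ in probability by Theorem 3. That theorem and (21) prove the last assertion. $\square$

## 5 Comparison with the two sufficient conditions

The quantity in the condition of [14] is also asymptotically determined by the singular values of $A$, but it involves more than the smallest one. Below, $g$ is a Gaussian vector independent of $A$, and $\mathsf E_g$ is expectation over $g$ alone.

**Theorem 6** *Under* (A) *and* (B),

$$\varrho(|A^{-1}B|)=(1+o_P(1))\,\sqrt{2/\pi}\;\beta\;\mathsf E_g\|A^{-1}g\|.$$

*Proof* Normalize as in the proof of Theorem 3, and put $F=|GSH^TB|/n$. By (8),

$$\big\|\,|A^{-1}B|-F\,\big\|_F=o_P(1). \tag{22}$$

(a) We have $F_{ij}=|g_i^Ty_j|/n$, where $g_i^T$ is the $i$th row of $G$ and $y_j=SH^TB_j$. Put $\alpha^2=n^{-1}\sum_j\|y_j\|^2$. Then $\mathsf E(\alpha^2\mid s)\le K^2\|s\|^2$, so $\alpha=O_P(1)$.

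Condition on $s$ and $H$. Then $\mathsf E\|F\|_F^2=\alpha^2$, and the rows of $F$ are independent with common mean $w^T$, where $w_j=\sqrt{2/\pi}\,\|y_j\|/n$. Write $F=ew^T+F^\circ$, with $e$ the vector of ones. Thus

$$F^2=(Fe)w^T+FF^\circ.$$

Consider $(FF^\circ)_{kj}=\sum_iF_{ki}F^\circ_{ij}$. Given row $k$, the terms with $i\ne k$ are independent and centered. Their sum therefore has second moment at most $\alpha^2\|y_j\|^2/n^3$. The term $i=k$ has second moment $O(\|y_k\|^2\|y_j\|^2/n^4)$. Summation gives $\mathsf E\|FF^\circ\|_F^2=O(\alpha^4/n)$.

Since $\|w\|\le\alpha/\sqrt n$, the matrix $X=(Fe)w^T$ has norm $O_P(1)$. Its trace is

$$(w^Te)^2+w^TF^\circ e,$$

and the last term has mean zero and variance at most $\alpha^4/n$.

(b) Now condition on $s$ only. The number $w^Te$ has mean $R=\sqrt{2/\pi}\,\mathsf E_g\|Sg\|$. As a function of $H$, it has Lipschitz constant at most $Ks_1/\sqrt n$. The Gaussian Poincaré inequality gives $w^Te=R+o_P(1)$. In view of (22), we have shown that

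$$|A^{-1}B|^2=X+E,\qquad\|E\|=o_P(1),\qquad\operatorname{tr}X=R^2+o_P(1).$$

(c) A matrix $X$ of rank at most one satisfies

$$(zI-X)^{-1}=\frac1z\Big(I+\frac X{z-\operatorname{tr}X}\Big).$$

Suppose that $\|E\|<\varepsilon^2/(\varepsilon+\|X\|)$. Then the eigenvalues of $X+\theta E$, $0\le\theta\le1$, remain in the open discs of radius $\varepsilon$ about $0$ and $\operatorname{tr}X$. If these discs are disjoint, one eigenvalue remains in the second. In either case $\varrho(X+E)$ differs from $|\operatorname{tr}X|$ by at most $2\varepsilon$.

Consequently $\varrho(|A^{-1}B|)=R+o_P(1)$. The error is also relatively small, because $R\ge2s_1/\pi$. Finally, $\mathsf E_g\|Sg\|=\mathsf E_g\|A^{-1}g\|$. $\square$

We return to the setting of the experiment in [14]. For the limit sequence $\lambda$ of Theorem 2, put

$$R(\lambda)=\sqrt{2/\pi}\;\mathsf E_g\Big(\sum_k\lambda_k^2g_k^2\Big)^{1/2}.$$

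**Theorem 7** *Assume* (A), *let $B=-I$, and let $\sqrt n/\tau\to t\in(0,\infty)$. The probabilities of unique solvability and of $\sigma_{\min}(A)>1$ tend, respectively, to*

$$p_*(t)=e^{-2t/\pi-2t^2/\pi^2}\qquad\text{and}\qquad p_\sigma(t)=e^{-t-t^2/2}.$$

*For all $t$ outside a countable set, the probability of $\varrho(|A^{-1}|)<1$ tends to $p_\varrho(t)=\mathsf P(tR(\lambda)<1)$. This function does not depend on $\xi$, and it satisfies*

$$p_\varrho(t)=1-\frac2\pi t+o(t)\quad(t\to0),\qquad p_\varrho(t)\le2\exp\Big(-\frac12\Big\lfloor\frac{t^2}{2\pi^2}\Big\rfloor^2\Big). \tag{23}$$

*Proof* The function $R$ is Lipschitz on $\ell^2$, so the limits follow from Theorems 2, 4 and 6. To prove (23) we may take $\xi$ Gaussian. Then (14) holds almost surely for each $m<n$, the matrix $M$ is exactly Gaussian, and $\mathsf E\|W^+\|_F^2=(n-m)/(m-1)$ for $m\ge2$.

(a) Let $\lambda'=(\sum_{k\ge2}\lambda_k^2)^{1/2}$. We have

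$$\frac2\pi\lambda_1\le R(\lambda)\le\frac2\pi\lambda_1+\lambda'.$$

By (6), $\mathsf P(\lambda_1\ge x)\sim1/x$ as $x\to\infty$. The first part of (23) will therefore follow from $\mathsf P(\lambda'>x)=O(x^{-2})$.

Take $m=2$. The first term in (14) has rank two, so $\sum_{k\ge3}s_k^2\le\|W^+\|_F^2/n$. Hence $\mathsf E\sum_{k\ge3}\lambda_k^2\le1$.

To bound $\lambda_2$, take $V$ uniformly distributed and independent of $s$, and let $V'$ be its leading $2\times2$ block. The first two rows of $\Xi^{-1}$ have Gram matrix $M^{-1}M^{-T}$, which dominates $ns_2^2V'V'^T$ in the semidefinite order. Thus

$$\mathsf P(s_2>x)\,\mathsf P\big(\sigma_{\min}(\sqrt n\,V')>1\big)\le\mathsf P(\|M\|<1/x)\le x^{-4}.$$

The second factor on the left has a positive limit, since $\sqrt n\,V'$ converges in distribution to a Gaussian matrix. So $\mathsf P(\lambda_2>x)=O(x^{-4})$, and the bound for $\lambda'$ follows.

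(b) Jensen's inequality gives $R(\lambda)\ge(2/\pi)\|\lambda\|$. Hence $p_\varrho(t)\le\mathsf P(\|\lambda\|<x)$ with $x=\pi/(2t)$.

The number $\|s\|^2$ is the average of the squared row lengths of $\Xi^{-1}$. By exchangeability, the conditional mean of $\|M^{-1}\|_F^2$ given $\|s\|$ is $m\|s\|^2$. We use Markov's inequality, then $\|M\|_F\|M^{-1}\|_F\ge m$, and then $\mathsf Ee^{\|M\|_F^2/4}=2^{m^2/2}$:

$$\mathsf P(\|s\|<x)\le2\,\mathsf P\big(\|M^{-1}\|_F^2\le2mx^2\big)\le2\,\mathsf P\Big(\|M\|_F^2\ge\frac m{2x^2}\Big)\le2\cdot2^{m^2/2}e^{-m/(8x^2)}.$$

For $m=\lfloor1/(8x^2)\rfloor=\lfloor t^2/(2\pi^2)\rfloor$, this is at most $2e^{-m^2/2}$; the case $m=0$ is trivial. Now let $n\to\infty$. $\square$

For small $t$, the condition $\varrho(|A^{-1}|)<1$ thus fails with the same probability as unique solvability itself, to first order, and it is better than the Mangasarian–Meyer condition. For large $t$ the order is reversed, since $p_\varrho/p_\sigma\to0$. Moreover, $(p_\varrho+p_\sigma)/p_*\to0$. In that range even the merged condition of [14, Theorem 4] detects a vanishing fraction of the uniquely solvable equations.

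As an illustration only, we apply the limit formulas at the finite sizes used in [14], where $\tau=10/\sqrt3$ and $2\le n\le100$. The average of $p_\sigma$ over this range is about $0.20$, and the frequency of $\sigma_{\min}(A)>1$ reported there is $0.2064$. The average of $p_*$ is about $0.38$, while the merged condition held with frequency $0.2547$.

## 6 Conclusion

Under (A) and (B), unique solvability is asymptotically decided by one singular value, and the Picard iteration converges for all data exactly when the equation is uniquely solvable. These are statements about probabilities as $n\to\infty$, for which we have proved no rate, and they do not affect the worst-case hardness of the problem. Independence of the entries matters: for symmetric $A$ and $B=-I$, the choices $D=\pm I$ in Theorem 1(ii) show that the exact constant is $1$. It would be interesting to find the threshold when $A$ is a random perturbation of an arbitrary fixed matrix.

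## References

1. Aldous, D.J.: Representations for partially exchangeable arrays of random variables. J. Multivariate Anal. **11**, 581–598 (1981)
2. Artstein, Z., Vitale, R.A.: A strong law of large numbers for random compact sets. Ann. Probab. **3**, 879–882 (1975)
3. Ben-Tal, A., Nemirovski, A.: On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. SIAM J. Optim. **12**, 811–833 (2002)
4. Boucheron, S., Lugosi, G., Massart, P.: Concentration inequalities. Oxford University Press, Oxford (2013)
5. Coxson, G.E.: The P-matrix problem is co-NP-complete. Math. Program. **64**, 173–178 (1994)
6. Edelman, A.: Eigenvalues and condition numbers of random matrices. SIAM J. Matrix Anal. Appl. **9**, 543–560 (1988)
7. Hladík, M., Moosaei, H., Hashemi, F., Ketabchi, S., Pardalos, P.M.: An overview of absolute value equations: from theory to solution methods and challenges. arXiv:2404.06319 (2024)
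8. Horn, R.A., Johnson, C.R.: Matrix analysis, 2nd edn. Cambridge University Press, Cambridge (2013)
9. Kumar, S., Deepmala, Hladík, M., Moosaei, H.: Characterization of unique solvability of absolute value equations: an overview, extensions, and future directions. arXiv:2305.18556 (2023)
10. Mangasarian, O.L., Meyer, R.R.: Absolute value equations. Linear Algebra Appl. **419**, 359–367 (2006)
11. Nguyen, H.H., Vu, V.H.: Normal vector of a random hyperplane. Int. Math. Res. Not. **2018**, 1754–1778 (2018)
12. Rebrova, E., Tikhomirov, K.: Coverings of random ellipsoids, and invertibility of matrices with i.i.d. heavy-tailed entries. Israel J. Math. **227**, 507–544 (2018)
13. Rohn, J.: Systems of linear interval equations. Linear Algebra Appl. **126**, 39–78 (1989)
14. Rohn, J., Hooshyarbakhsh, V., Farhadsefat, R.: An iterative method for solving absolute value equations and sufficient conditions for unique solvability. Optim. Lett. **8**, 35–44 (2014)
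15. Rump, S.M.: Theorems of Perron–Frobenius type for matrices without sign restrictions. Linear Algebra Appl. **266**, 1–42 (1997)
16. Talagrand, M.: A new look at independence. Ann. Probab. **24**, 1–34 (1996)
17. Tao, T., Vu, V.: Random matrices: the distribution of the smallest singular values. Geom. Funct. Anal. **20**, 260–297 (2010)
18. Tao, T., Vu, V.: Random matrices: universality of ESDs and the circular law (with an appendix by M. Krishnapur). Ann. Probab. **38**, 2023–2065 (2010)
19. Tatarko, K.: An upper bound on the smallest singular value of a square random matrix. J. Complexity **48**, 119–128 (2018)
20. Wu, S.-L., Shen, S.-Q.: On the unique solution of the generalized absolute value equation. Optim. Lett. **15**, 2017–2024 (2021)
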